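# Optimal message passing for cascade size distributions on planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does one part of a network need to know about the other to compute the size of a cascade? On a tree, three tables per link suffice. With loops, activity can cross a cut back and forth, and the order of the crossings matters. We answer the question for planar networks with arbitrary degrees and response functions. Across a cut of $k$ links, the shortest linear message has exactly $L_k=3,11,51,291,1923,\dots$ entries. This sequence has an algebraic generating function and grows like $10^k/k^{3/2}$, although one side of the cut can respond to the other in $2^{\Omega(k\log k)}$ different ways. The same method computes the exact cascade size distribution of a planar network with $N$ nodes in time $2^{O(\sqrt N)}$, which is optimal under the Exponential Time Hypothesis.

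---

Subtree Distribution Propagation (SDP), introduced by Burkholz [1], computes the final cascade size distribution on a tree. Each subtree reports to its parent with a message that keeps track of who activates first. For networks with loops, [1] and its successor [2] approximate the distribution on a spanning tree, and [1] suggests exchanging exact messages between larger subnetworks. We ask how long such messages have to be. Planar networks are a natural place to ask, since they include two-dimensional lattices and can have a short loop at every node.

The known exact methods are costly. A recursion over sets of active nodes takes time exponential in $N$ [3]. Treating activation times as variables [4] and running a junction tree algorithm takes time $N^{O(w)}$ at treewidth $w$. For planar networks this is $2^{O(\sqrt N\log N)}$, the best bound we know for threshold cascades. Recent algorithms for the independent cascade model are linear in $N$ at fixed width [5,6], with a factor $2^{O(w^2)}$ at pathwidth $w$ in [5]. Without planarity, a single exponential dependence on the width would contradict the Exponential Time Hypothesis (ETH), already for counting connected spanning subgraphs [7].

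The closest work is by Bonamy et al. [8]. They show that a directed graph in a disk can induce only $2^{O(k)}$ reachability relations on $k$ boundary nodes. Independent cascades are governed by reachability, so their result already points to a single exponential algorithm for that model. We show that the corresponding statement is false for threshold cascades: there are superexponentially many boundary behaviours.

Nevertheless, these behaviours span a vector space of only exponential dimension. We determine the dimension exactly, give a basis, and prove that no shorter linear message exists. We then turn the construction into an algorithm, *Planar Distribution Propagation* (PDP), whose running time does not suffer from hubs.

## Cascade model framework

We use the monotone framework of [1]. Each node $v$ of a network $G=(V,E)$ has degree $d_v$ and an independent threshold $\theta_v\in\{0,\dots,d_v+1\}$. The distribution $R_v$ of this threshold is the response function of $v$, and $R^c_v(a)=\mathbb P(\theta_v\le a)$. A node activates once at least $\theta_v$ neighbours are active, and stays active. Let $X=N\rho$ be the final number of active nodes. Its distribution is encoded by $Z=\mathbb E\,z^X$.

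A *planar piece* is a network drawn without crossings in a disk, with $k$ additional links that end at marked boundary points $1,\dots,k$ in cyclic order. These links count towards the degrees of their nodes. Gluing two pieces $P,Q$ along the boundary gives a planar network with generating function $Z(P,Q)$. Parallel links, if any arise, are counted separately.

A *message scheme of length $L$* assigns vectors $a(P)$ and $b(Q)$ to the pieces such that

$$Z(P,Q)=\sum_{r=1}^{L}a_r(P)\,b_r(Q)\qquad\text{for all }P,Q.$$

The entries may depend on $z$, so that each stands for a table over cascade sizes. SDP has this form with $k=1$ and $L=3$, because two of its four tables coincide. We write $L_k$ for the least possible length. It is the rank of the matrix $(Z(P,Q))_{P,Q}$, a connection matrix in the sense of [9].

## Planar distribution propagation (PDP)

We replace the activation time of a node by a *level* $\ell_v\in[0,1]$. Only comparisons between levels matter. Summing over all possible comparisons with alternating signs cancels everything except the true outcome of the cascade. This expresses $Z$ as an integral of local weights, in which a point counts $+1$ and an open interval counts $-1$.

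The integral over a single level is easy. The level either equals that of a neighbour, lies just above it, or sits at an end of $[0,1]$. In each case the node is contracted into a neighbour or deleted, and both operations preserve planarity. After the interior of a piece has been integrated out, what remains are comparisons between boundary levels along *noncrossing* chords. There are only exponentially many such diagrams. PDP passes their coefficients along a recursive division of the network into disks.

Noncrossing diagrams satisfy linear relations. Removing these leaves the optimal message, whose length is given by

$$\sum_{k\ge0}L_kx^k=\frac{4}{3(1-2x)+\sqrt{(1-2x)(1-10x)}},\qquad L_k\sim\frac{5\sqrt5}{36\sqrt\pi}\,\frac{10^k}{k^{3/2}}. \tag{1}$$

## Examples

Let $k=1$, and let each piece be one node with threshold probabilities $r_0,r_1,r_2$. The boundary level is $0$, interior, or $1$. The corresponding message entries are $z(r_0+r_1)+r_2$, $\;zr_1+r_2$ and $1-r_0$. They combine with signs $+,-,+$ to

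$$Z=(1-r_0)^2+2r_0r_2\,z+(r_0^2+2r_0r_1)\,z^2,$$

which is the cascade size distribution of two linked nodes.

A plain table over all orderings of the boundary levels grows factorially with $k$. Planarity first saves entries at $k=4$, where two chords can cross.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| all orderings | 3 | 11 | 51 | 299 | 2163 | 18731 |
| $L_k$ | 3 | 11 | 51 | 291 | 1923 | 13955 |

## Discussion

In the plane, each further link in a cut asymptotically multiplies the optimal message length by ten. The number $L_k$ is the same for threshold cascades and for directed independent cascades, although the former have far more boundary behaviours. The saving therefore comes from linear relations between behaviours, which an algorithm that lists them one by one cannot use.

Our results have limits. The optimality of $L_k$ concerns linear schemes. PDP stores a redundant spanning set, and we have not optimized the constant in its exponent or tested it numerically. It also subtracts, so our guarantee is for exact arithmetic. We do not know whether a subtraction-free algorithm can be equally fast.

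## Methods

### Cascade models

It is convenient to give each node an independent random *rule*. The rule decides, as an increasing function of the set $S$ of active neighbours, whether the node activates. Let $q_v(S)$ be the probability that it does not.

**The threshold model (TM)** with arbitrary response functions has $q_v(S)=1-R^c_v(|S|)$.

**The independent cascade model (ICM)** of [2], with seed probabilities $p_v$ and directed weights $w_{uv}$, has $q_v(S)=(1-p_v)\prod_{u\in S}(1-w_{uv})$. The weight $w_{uv}$ of a cut link belongs to the piece containing $v$.

### Levels and diagrams

The *order type* of $\ell\in[0,1]^I$ records all comparisons among the coordinates and the constants $0,1$. For a function $f$ of the order type, define

$$\int f\,d\chi=\sum_{\text{order types }\ell}(-1)^{j(\ell)}f(\ell),$$

where $j(\ell)$ is the number of distinct coordinate values in $(0,1)$. This is integration with respect to the Euler characteristic [10].

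The integral can be evaluated one variable at a time, in any order. Indeed, a new coordinate either equals $0$, $1$ or an existing value, which preserves $j$, or lies in an open gap, which increases $j$ by one. So points count $+1$ and open intervals count $-1$. We put $\langle f,g\rangle=\int fg\,d\chi$.

The *kind* $\tau(\ell_v)$ of a level is $0$, interior, or $1$. A *diagram* on a graph $H$ is a function

$$\prod_{v\in V(H)}g_v(\tau(\ell_v))\prod_{uv\in E(H)}f_{uv}(\operatorname{sgn}(\ell_u-\ell_v))$$

with arbitrary *labels* $g_v,f_{uv}$. Parallel edges are merged by multiplying their labels. A diagram on $\{1,\dots,k\}$ is *noncrossing* if it has no two edges $ac,bd$ with $a<b<c<d$. Let $\mathcal N_k$ be the span of the noncrossing diagrams.

### Planar distribution propagation

Give each node a variable $z_v$ and the local weight

$$W_v(\ell)=\begin{cases}z_v,&\ell_v=0,\\ z_v\,q_v(S_v),&0<\ell_v<1,\\ q_v(S_v),&\ell_v=1,\end{cases}\qquad S_v=\{u\sim v:\ell_u<\ell_v\}.$$

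For a piece $P$, set $z_v=z$ and regard each boundary point $i$ as a neighbour of its node $v(i)$. The message of $P$ is

$$m_P(\ell_1,\dots,\ell_k)=\int\prod_{v\in P}W_v\;\prod_{i=1}^k\mathbf 1[\ell_i\le\ell_{v(i)}]\;d\chi\big((\ell_v)_{v\in P}\big).$$

**Theorem 1.** *Let $z$ be an indeterminate, or a complex number other than $0$ and $1$. For planar pieces in the TM, and likewise in the ICM,*

$$Z(P,Q)=\langle m_P,m_Q\rangle\qquad\text{and}\qquad m_P\in\mathcal N_k.$$

*The least length of a message scheme is $L_k=\dim\mathcal N_k$, and it satisfies (1).*

**Theorem 2.** *For a planar network with $N$ nodes and rational TM or ICM parameters, the exact cascade size distribution can be computed in time $2^{O(\sqrt N)}$ times a polynomial in the input length. The degrees are unrestricted. Under ETH, $O(\sqrt N)$ cannot be replaced by $o(\sqrt N)$ for the TM.*

For a piece with fixed thresholds, hold the far ends of some cut links active and record which cut links get an active near end. We call the resulting map between sets its *response map*.

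**Proposition 3.** *Planar TM pieces with $2m$ cut links have at least $m^m$ distinct response maps.*

The proofs follow in the Supplementary Information. Several ingredients are borrowed. The cancellation in Lemma 1 is the classical one for Möbius functions [11]. Related spin representations of directed percolation and of digraph polynomials appear in [12,13]. The independence argument in Lemma 3 follows the Varchenko–Gelfand basis [14]. Lemma 4 is modelled on the Jones–Wenzl projector [15] and on the interlacing projectors of the Delannoy category [16]. Dynamic programming over disks is due to [17,18].

## Supplementary Information

### S1. The level representation

**Lemma 1.** *On any finite network with independent increasing rules,*

$$\mathbb E\prod_{v\text{ finally active}}z_v=\int\prod_vW_v\,d\chi .$$

*Proof.* By independence, it suffices to treat deterministic rules and then average. Call $C\subseteq V$ *closed* if it activates no node outside $C$. The final active set $C^*$ is closed. By induction on time, it is contained in every closed set.

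Let $\ell$ have interior values $t_1<\dots<t_j$, and put $t_0=0$ and $C_i=\{v:\ell_v\le t_i\}$. This is a bijection between order types and chains $C_0\subsetneq\dots\subsetneq C_j$ of subsets of $V$. If $\ell_v>0$, then $\{u:\ell_u<\ell_v\}$ is the largest $C_i$ that does not contain $v$. Since the rules are increasing, $\prod_vW_v$ equals $\prod_{v\in C_j}z_v$ if all $C_i$ are closed, and vanishes otherwise.

Consider the chains of closed sets other than the one-term chain $(C^*)$. Inserting or removing $C^*$ at the bottom is an involution on them. It preserves the top set and changes the sign $(-1)^j$. So only $(C^*)$ contributes. ∎

### S2. Integrating out a node

A graph on $B\subseteq V(H)$ is a *rooted minor* of $H$ if there are disjoint connected sets $T_b\ni b$, one for each $b\in B$, such that every edge $bb'$ corresponds to an edge of $H$ between $T_b$ and $T_{b'}$.

**Lemma 2.** *Integrating out a vertex $v$ of degree $d$ turns a diagram on $H$ into a linear combination of $2d+3$ diagrams. Each lives on the graph obtained by deleting $v$ or by contracting $v$ into a neighbour.*

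*Consequently, if $H$ is drawn in a disk with $B$ on the boundary, integrating out all other vertices gives a linear combination of noncrossing diagrams on $B$.*

*Proof.* Let the neighbours have levels $t_1,\dots,t_d$, and let $F(t)$ be the value of the diagram at $\ell_v=t$. Counting each open interval at its left end gives

$$\int F\,d\chi=F(0)-F(0+)+F(1)+\sum_{i=1}^d\mathbf 1[0<t_i<1]\prod_{r<i}\mathbf 1[t_r\ne t_i]\,\big(F(t_i)-F(t_i+)\big).$$

In the first three terms, the comparison of $\ell_v$ with $t_r$ depends only on $\tau(t_r)$. These are diagrams on $H-v$. In the two terms with index $i$, that comparison depends only on $\operatorname{sgn}(t_i-t_r)$, and so does the factor $\mathbf 1[t_r\ne t_i]$. These are diagrams on the graph with $v$ contracted into its $i$-th neighbour.

Iterating gives diagrams on rooted minors of $H$. Two crossing edges in a rooted minor on $B$ would yield disjoint paths between interleaved boundary points of a disk, which is impossible. ∎

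### S3. The dimension

Let $\mathcal U_j$ be the span of the noncrossing diagrams on $j$ points, restricted to $(0,1)^j$.

The space $\mathcal N_k$ is closed under multiplication by the indicator of any assignment of kinds. Once the kinds are fixed, an edge with a non-interior end has a constant label. Hence $\mathcal N_k$ is an orthogonal direct sum of copies of the spaces $\mathcal U_j$, one for each assignment of kinds, and

$$\dim\mathcal N_k=\sum_j\binom kj2^{k-j}\dim\mathcal U_j. \tag{2}$$

For $a<b$, an *equality chord* $(a,b)$ is the factor $\mathbf 1[\ell_a=\ell_b]$, and an *order chord* is the factor $\mathbf 1[\ell_a<\ell_b]$. A noncrossing product of chords is *standard* if

1. each point is the right end of at most one chord, and
2. the right end of an equality chord is not the left end of any chord.

**Lemma 3.** *The standard products form a basis of $\mathcal U_j$, and*

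$$\sum_{j\ge0}(\dim\mathcal U_j)\,x^j=\frac4{3+\sqrt{1-8x}}.$$

*Proof. Spanning.* Every edge label is a linear combination of $1$ and the two chords. So it suffices to rewrite a noncrossing product with at most one chord on each pair.

Suppose several chords have right end $b$, and let $a<a'$ be the two smallest of their left ends. Fix the comparison between $\ell_a$ and $\ell_{a'}$. The product of the two chords is then a linear combination of

$$1,\quad\mathbf 1[\ell_a=\ell_b],\quad\mathbf 1[\ell_a<\ell_b],\quad\mathbf 1[\ell_{a'}=\ell_b],\quad\mathbf 1[\ell_{a'}<\ell_b].$$

The coefficients are labels on the edge $(a,a')$. This edge crosses nothing. Indeed, a chord crossing it would cross $(a,b)$ or $(a',b)$, or would join $b$ to a point between $a$ and $a'$.

After expanding the label on $(a,a')$, each term has fewer chords with right end $b$. The chords with right end beyond $b$ are unchanged. Working from right to left achieves condition 1.

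Next, suppose $(a,b)$ is an equality chord and $(b,c)$ is the longest chord with left end $b$. Replace $(b,c)$ by the chord $(a,c)$ of the same sort. This preserves the function and condition 1. A chord crossing $(a,c)$ would cross $(a,b)$ or $(b,c)$, or would join $b$ to a point outside $[a,c]$. All three cases are excluded. The sum of the left ends decreases, so repeating this step achieves condition 2.

*Independence.* The equality chords of a standard product define a partition, and they join each block to its least element. The order chords join least elements of blocks.

Suppose there is a nontrivial linear relation. Among the partitions occurring in it, choose $\pi$ such that no other one refines it. Restrict to levels whose equalities are exactly those of $\pi$. Only the terms with partition $\pi$ survive.

Let $t_1,\dots,t_r$ be the distinct levels of the blocks, listed by least element. Each surviving term has, for each $b$, at most one factor $\mathbf 1[t_a<t_b]$ with $a<b$. For fixed $t_1,\dots,t_{r-1}$, the functions $1$ and $\mathbf 1[t_a<t_r]$, $a<r$, are linearly independent functions of $t_r$. Induction on $r$ shows that all the coefficients vanish, a contradiction.

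*Counting.* Build a standard product from left to right. Call a point *available* if it is neither strictly beneath a chord nor the right end of an equality chord. After the first point, one point is available.

With $h$ points available, the next point has the following options.

- With no chord, it leaves $h+1$ points available.
- With an equality chord to the $r$-th available point, it leaves $r$.
- With an order chord to the $r$-th available point, it leaves $r+1$.

So there is one transition from $h$ to $1$, and there are two to each of $2,\dots,h+1$. Sequences with $h_1=1$ and $1\le h_{i+1}\le h_i+1$ are the depth sequences of ordered forests in preorder. Here every non-root vertex has weight two. Ordered trees with these weights have generating function $T(x)=(1-\sqrt{1-8x})/4$, and forests have $1/(1-T(x))$. ∎

### S4. No further compression

**Lemma 4.** *The form $\langle\cdot,\cdot\rangle$ is nondegenerate on each $\mathcal U_j$, and hence on $\mathcal N_k$.*

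*Proof.* We use induction on $j$, the case $j=0$ being trivial. All integrals in this proof run over $(0,1)$. Let $f\in\mathcal U_j$ be orthogonal to $\mathcal U_j$.

The restriction of $f$ to $\ell_i=\ell_{i+1}$ lies in $\mathcal U_{j-1}$. It is orthogonal to $\mathcal U_{j-1}$, since a noncrossing diagram on the merged points, multiplied by $\mathbf 1[\ell_i=\ell_{i+1}]$, can be drawn without crossings on the original points. So this restriction vanishes.

It remains to prove $f(x)=0$ for a fixed $x$ with $x_i\ne x_{i+1}$ for all $i<j$. For each pair $e=\{i,i+1\}$, name its elements $e^-,e^+$ so that $x_{e^-}<x_{e^+}$. Put

$$D(y)=\prod_e\mathbf 1\big[\max(x_{e^-},y_{e^-})<\min(x_{e^+},y_{e^+})\big],$$

$$J(g)=\int g(y)\,D(y)\prod_{i=1}^j\big(1+\mathbf 1[y_i=x_i]\big)\,d\chi(y).$$

*First, $J$ vanishes on $\mathcal U_j$.* Every noncrossing diagram $g$ has a point $i$ whose only possible neighbours are $i-1$ and $i+1$. To find one, take a point strictly beneath a shortest edge of length at least two, or any point if there is no such edge.

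Fix all coordinates except $y_i$. The set on which $D=1$ is empty or is an open interval containing $x_i$. On this interval the comparisons with $y_{i\pm1}$ are fixed, so $g$ is constant. The integral of $1+\mathbf 1[y_i=x_i]$ over the interval is $-1+1=0$. Hence $J(g)=0$.

*Second, $J(f)=f(x)$.* Expanding the product gives $J(f)=\sum_ST_S$. Here $T_S$ is the integral of $fD$ over $(y_i)_{i\in S}$, with $y_i=x_i$ for $i\notin S$. Clearly $T_\emptyset=f(x)$.

Let $S\ne\emptyset$. If $e\not\subseteq S$, its factor in $D$ reduces to $\mathbf 1[y_{e^-}<y_{e^+}]$. If $e\subseteq S$, its factor equals

$$-\int\mathbf 1[x_{e^-}<t_e<x_{e^+}]\;\mathbf 1[y_{e^-}<t_e<y_{e^+}]\,d\chi(t_e).$$

Define

$$\kappa(y,t)=\prod_{e\not\subseteq S}\mathbf 1[y_{e^-}<y_{e^+}]\prod_{e\subseteq S}\mathbf 1[y_{e^-}<t_e<y_{e^+}],\qquad f_S(y_{S^c},t)=\int f(y)\,\kappa(y,t)\,d\chi(y_S).$$

Then

$$T_S=\pm\int f_S(x_{S^c},t)\prod_{e\subseteq S}\mathbf 1[x_{e^-}<t_e<x_{e^+}]\,d\chi(t).$$

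The variables of $f_S$ are indexed by the points outside $S$ and the pairs inside $S$. List them from left to right. A maximal run of $r$ consecutive points of $S$ contains $r-1$ pairs, so their number is some $j'<j$.

Place the points $1,\dots,j$ on a line and draw the diagrams of $f$ below it. Draw $\kappa$ on and above the line, with $t_e$ directly above the pair $e$. All $j'$ variables are accessible from above, in their listed order. By Lemma 2, $f_S\in\mathcal U_{j'}$.

Any noncrossing diagram $h$ on these $j'$ variables can be drawn above $\kappa$. Again by Lemma 2, the function $h'(y)=\int\kappa h\,d\chi(t)$ lies in $\mathcal U_j$. Thus $\langle f_S,h\rangle=\langle f,h'\rangle=0$. By induction $f_S=0$, and so $T_S=0$.

The two statements give $f(x)=J(f)=0$. The claim for $\mathcal N_k$ follows from its orthogonal decomposition in S3. ∎

### S5. Proof of Theorem 1

*Upper bound.* Subdivide each cut link by a node $i$ of threshold one, with $z_i=1$. Each end of the link treats the new node as it treated the other end.

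This does not change the final states of the original nodes. A closed set of the original network extends to a closed set by adding its adjacent new nodes. Conversely, a closed set of the subdivided network restricts to a closed set.

The weight $W_i$ is the product of $\mathbf 1[\ell_i\le\ell_u]$ over the two neighbours $u$ of $i$. Lemma 1 therefore gives $Z(P,Q)=\langle m_P,m_Q\rangle$.

Each $W_v$ depends only on $\tau(\ell_v)$ and the comparisons along the links at $v$. So the integrand of $m_P$ is a linear combination of diagrams drawn in the disk, and Lemma 2 gives $m_P\in\mathcal N_k$. Expanding $m_P$ in a basis yields $L_k\le\dim\mathcal N_k$.

*Lower bound.* A *diode* from $u$ to $v$ consists of three new nodes. Two have threshold one and are linked to $u$. The third has threshold two and is linked to the first two and to $v$. None of the three can activate before $u$, and all activate after $u$. They then give $v$ one active neighbour. A diode can be drawn in a thin strip.

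A *test piece* has a port node at each cut link, of threshold zero (a seed) or one. Ports are joined by diodes along noncrossing chords, with both directions allowed. Each port may also carry pendant nodes of threshold one. In the ICM, use directed weights $0$ and $1$ in place of diodes, and weight $1$ on the other links.

Let $c_i$ count port $i$, its pendant nodes, and the nodes of its outgoing diodes. Define

$$g_P=\prod_iz^{c_i\mathbf 1[\ell_i<1]}\prod_{i\text{ a seed}}\mathbf 1[\ell_i=0]\prod_{i\to j}\mathbf 1[\ell_j\le\ell_i].$$

When two test pieces are glued, their ports with index $i$ have the same final state. The active indices are those reachable from a seed along the diodes of both pieces. Apply Lemma 1 to this cascade on $\{1,\dots,k\}$, with $z_i=z^{c_i(P)+c_i(Q)}$. It gives $Z(P,Q)=\langle g_P,g_Q\rangle$.

The functions $g_P$ span $\mathcal N_k$. Indeed, $1$, $\mathbf 1[\ell_i\le\ell_j]$ and $\mathbf 1[\ell_j\le\ell_i]$ span all edge labels. For fixed diodes, we can leave a port as it is, add a pendant node, or make it a seed. This multiplies its nowhere zero label by $1$, $z^{\mathbf 1[\ell_i<1]}$ or $\mathbf 1[\ell_i=0]$, respectively. These three functions span all vertex labels, since $z\ne1$.

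So the submatrix of $Z$ on test pieces is the Gram matrix of a spanning family of $\mathcal N_k$. By Lemma 4 its rank is $\dim\mathcal N_k$.

*The formula.* Let $U(x)$ be the series in Lemma 3. By (2),

$$\sum_kL_kx^k=\frac1{1-2x}\,U\!\left(\frac x{1-2x}\right),$$

which is the function in (1). Its denominator has no zero with $|x|<1/2$, since squaring shows that a zero requires $x\in\{1/2,1\}$. Near its dominant singularity $x=1/10$, the function equals

$$\tfrac53-\tfrac{5\sqrt5}{18}\sqrt{1-10x}+O(1-10x).$$

Singularity analysis [19] gives the asymptotics in (1). ∎

### S6. Proof of Theorem 2

Isolated nodes factor out of $Z$, so assume there are none.

*Step 1: removing the cost of hubs.* We construct a planar graph $H$ with $n=O(N)$ vertices, each with a state $\sigma_v$ from a set of constant size, such that

$$Z=\sum_\sigma\int\prod_{v}g_v(\sigma_v,\tau(\ell_v))\prod_{uv}f_{uv}(\sigma_u,\sigma_v,\operatorname{sgn}(\ell_u-\ell_v))\,d\chi. \tag{3}$$

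For the ICM, Lemma 1 already has this form. For the TM, $W_v$ depends on the sum of the $d=d_v$ bits $\mathbf 1[\ell_u<\ell_v]$. We compute that sum with a Boolean circuit.

Let $2^r$ be the least power of two exceeding $d$. List the bits in their cyclic order around $v$, pad with zeros, and add them along a binary tree of height $r$. A second binary tree decodes the $r$-bit sum. Each of its vertices receives an enable bit and the unread bits, reads one bit to enable one child, and passes the rest to both children. Its leaves are outputs $o_a=\mathbf 1[\text{the sum is }a]$.

Join the two trees at their roots, and draw them in a disk with the inputs on the boundary in their given order. Wires run in parallel along tree edges. A tree vertex of height $j\ge1$ involves $O(j)$ wires and gates of bounded degree, so it can be drawn with $O(j^2)$ crossings. The total number of gates and crossings is

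$$O\Big(\sum_{j=1}^r2^{r-j}j^2\Big)=O(d).$$

Make every input, gate and crossing a vertex. Its state records the bits on its wires. The factors are as follows.

- Vertex factors enforce the correct operation of gates and crossings.
- Factors on wires enforce agreement of bits and equality of levels. The circuit is connected, so it has one common level $\ell_v$.
- An original link $uv$ joins an input of the circuit for $u$ to an input of the circuit for $v$. Its factor sets these inputs to $\mathbf 1[\ell_v<\ell_u]$ and $\mathbf 1[\ell_u<\ell_v]$, respectively.
- If $o_a=1$ with $a\le d$, that output contributes the value of $W_v$ for $|S_v|=a$ and the kind of its level.

For given levels of the original nodes, exactly one state assignment satisfies the constraints. A level forced to equal another integrates to $1$. So Lemma 1 gives (3), and $n=O(\sum_vd_v)=O(N)$.

Finally, merge parallel edges and triangulate $H$ by adding edges with factor $1$. We may assume $n\ge3$.

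*Step 2: dividing into disks.* We use the sphere-cut decomposition theorem [17,18], in the form of [8, Theorem 14], and the bound $O(\sqrt n)$ on planar branchwidth [20]. For a connected bridgeless plane graph, they give in polynomial time a rooted binary tree whose leaves are the edges of $H$, with the following property.

For a tree node $t$, let $H_t$ consist of the edges below $t$. Let $B_t$ be the set of vertices that $H_t$ shares with the remaining edges. Then $H_t$ lies in a disk with $B_t$ on its boundary, and $|B_t|\le b=O(\sqrt n)$. At the root, $B_t=\emptyset$.

*Step 3: passing messages.* Fix the states on $B_t$. Multiply the edge factors of $H_t$ and the vertex factors of $V(H_t)\setminus B_t$. Sum and integrate over the variables of $V(H_t)\setminus B_t$. The result is the message at $t$ for these states.

We store it as a linear combination of diagrams on rooted minors of $H_t$ with vertex set $B_t$, in which each label is the indicator of a single value. These graphs are noncrossing. There are $2^{O(b)}$ noncrossing graphs on at most $b$ points, each with at most $2b$ edges [8, Lemma 12]. Including labels and states, a message thus has $2^{O(b)}$ coefficients. At a leaf it is a single edge factor.

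Let $t$ have children $t_1,t_2$. For each state assignment on $B_{t_1}\cup B_{t_2}$, multiply each stored diagram of $t_1$ with each stored diagram of $t_2$. The graphs $H_{t_1}$ and $H_{t_2}$ meet only in $B_{t_1}\cap B_{t_2}$. So the product lives on a rooted minor of $H_t$, which is planar and has $\nu\le2b$ vertices. Include the vertex factors of the vertices outside $B_t$, and integrate these vertices out by Lemma 2.

The order of integration matters. Every intermediate graph is simple and planar, so its degree sum is at most $6\nu$. When $r$ vertices remain to be integrated, one of them has degree at most $6\nu/r$. Choosing it creates at most $12\nu/r+3\le15\nu/r$ terms. The total number of terms is therefore at most

$$\prod_{r=1}^{\nu}\frac{15\nu}r\le(15e)^\nu=2^{O(b)}.$$

Each term lives on a rooted minor of $H_t$ with vertex set $B_t$. Expand its $O(b)$ labels into indicators, sum over the states outside $B_t$, and collect equal diagrams. This gives the message at $t$ in $2^{O(b)}$ operations on polynomials in $z$. The message at the root is $Z$.

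There are $O(n)$ tree nodes, and the polynomials have degree at most $n$. After clearing denominators, all coefficients are integers. The sum of their absolute values at $t$ is at most $2^{O(b)}$ times the product of the corresponding sums for the children and for the newly included factors. Hence all bit lengths are polynomial in the input length. This proves the upper bound.

*Optimality.* Under ETH, planar vertex cover, or equivalently planar maximum independent set, has no $2^{o(\sqrt n)}$ algorithm [21, Chapter 14]. Given a planar graph with $n$ vertices, subdivide each edge by a node of threshold two. Let each original vertex be a seed with probability $p$ and otherwise never activate. Then $N\le4n$.

A seed set $S$ spanning $e(S)$ edges gives $X=|S|+e(S)$. Thus

$$\mathbb P(X=x)=\sum_sn_{s,x}\,p^s(1-p)^{n-s},$$

where $n_{s,x}$ counts the sets with $|S|=s$ and $|S|+e(S)=x$. Interpolation at $n+1$ values of $p$ recovers all $n_{s,x}$. The number $n_{s,s}$ counts the independent sets of size $s$. ∎

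### S7. Proof of Proposition 3

Fix a map $\varphi:\{1,\dots,m\}\to\{1,\dots,m\}$. Take grid nodes $(i,j)$ of threshold one, for $0\le i,j\le m$. Attach the cut links to $(i,0)$ and $(0,j)$ for $i,j\ge1$. Using the diodes of S5, add three sorts of connection.

1. Along every grid edge, add a diode in the direction of the smaller coordinate.
2. Inside the square below each $(i,j)$ with $i,j\ge1$, add a node of threshold two. It has diodes from $(i-1,j)$ and $(i,j-1)$, and a diode to $(i,j)$.
3. For each $i\ge1$, add a diode from $(i-1,\varphi(i))$ to $(i,\varphi(i))$.

This piece is planar. Let $0\le a<m$ and $1\le b\le m$. Hold active the far end of the cut link at $(0,b)$ and, if $a\ge1$, that of the link at $(a,0)$. Connections 1 and 2 activate the rectangle $\{i\le a,\ j\le b\}$ and lead to no grid node outside it.

If $\varphi(a+1)>b$, no connection of the third sort leaves the rectangle either, and $(a+1,0)$ stays inactive. If $\varphi(a+1)\le b$, then $(a+1,\varphi(a+1))$ activates, and connection 1 carries the activity to $(a+1,0)$. So the response map determines $\varphi$, and there are $m^m$ choices of $\varphi$. ∎
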